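# The "Shortest Queue First" policy and the lighter flow: the case of Bernoulli splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary stream of jobs is split between two queues by independent coin tosses, queue ♯1 being chosen with probability $p\le 1/2$. One server applies the *Shortest Queue First* (SQF) policy, with ties resolved fairly or in favour of queue ♯1. We show that the workload of that queue is smaller, in the increasing concave order, than under any work-conserving policy which ignores the tosses, such as FIFO, Processor Sharing or SRPT. The proof represents the workload as a mixture of voting rules and applies the biased Erdős–Ko–Rado theorem. For two Poisson flows with a common service time distribution and loads $\varrho_1\le\varrho_2$, $\varrho_1+\varrho_2<1$, the lighter flow thus does at least as well, in that order, as it would alone on a server of speed $1-\varrho_2$. SQF with fair ties is the only memoryless policy for which the comparison holds on all inputs whichever flow is the lighter. With three queues, we construct a periodic input for which the heaviest flow has the smallest mean delay.

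## 1. Introduction

Two queues ♯1 and ♯2, with workloads $U_1$ and $U_2$, share a preemptive server of unit speed. Under the *Shortest Queue First* (SQF) policy,

- when both queues hold work, the whole capacity goes to the one with the smaller workload;
- otherwise it goes to the queue that holds work, if there is one.

The rule is meant to favour light flows without having to identify them. Guillemin and Simonian computed its stationary distribution for Poisson arrivals and exponential service times, in the symmetric case [**Gui13a**] and in the asymmetric case [**Gui13b**]. For equal service rates, the latter paper gives two indications that the lighter flow is favoured. Numerically, its queue is empty almost as often as under strict priority when its load is small. Its workload also has a thinner tail than that of the other queue.

These indications do not settle whether the lighter flow *gains* from SQF. It also has the thinner tail under FIFO, simply because it brings less work. Moreover, the decay rate found in [**Gui13b**, Theorem 6.2] is the one it would have with the *lowest* priority.

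To isolate the effect of the policy, fix an **input**, that is, a sequence of arrival times and job sizes. Label the jobs independently, each belonging to flow 1 with probability $p\le1/2$ and to flow 2 otherwise. Two Poisson flows with rates $\lambda_1\le\lambda_2$ and a common service time distribution arise in this way. Call a work-conserving policy **blind** if it ignores the labels; it may use the job sizes and even the future of the input. FIFO, Processor Sharing and Shortest Remaining Processing Time (SRPT) are blind. Let $Z_j$ be the unfinished work of flow $j$ under such a policy.

**Problem 1.** *Determine the cost functions $\phi$ such that*
$$\mathbb E\,\phi(U_1)\le \mathbb E\,\phi(Z_1)$$
*at every time, for every input and for every blind policy.*

Assuming that ties are resolved fairly or in favour of queue ♯1, we prove that all nondecreasing concave functions are solutions. For $p<1/2$ they are the only continuous ones. The proof rests on three facts:

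- the sets of jobs which, when assigned to flow 1, make queue ♯1 the longer one form an intersecting family;
- the workload $U_1$ and its symmetric truncations are positive combinations of indicators of such families, to which the biased Erdős–Ko–Rado theorem applies;
- the resulting inequalities allow a pair of comparisons with the blind policy to be carried through each arrival and each period of service.

To our knowledge, even the case $\phi(x)=x$ is new, including for exponential service times. The known comparison [**Gui13a**, Proposition 3.2] places $U_1$ between its values under the two strict priority policies, which is true of every work-conserving policy. A deterministic fluid model of SQF is studied in [**Car09**]. For a version based on job counts, Atar and Cohen [**Ata19**] obtain a Walsh Brownian motion in heavy traffic and leave its angular distribution undetermined.

The combinatorial inequality we use is due to Ahlswede and Katona [**Ahl77**], and the amplification of a bias by monotone Boolean functions goes back to Moore and Shannon [**Moo56**]. Propagating an ordering forward in time is a standard method for symmetric parallel queues [**Spa93**, **Koo96**].

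Section 2 gives the assumptions and the combinatorial tool. The representation by intersecting families is obtained in Section 3 and the comparison theorem in Section 4. Section 5 derives stationary bounds, together with a bound on the angular distribution of [**Ata19**] for two queues with equal service rates. Section 6 shows that the comparison characterises both the cost functions and, among memoryless policies, SQF itself; it also treats more than two queues. Two technical proofs are given in the Appendix.

## 2. Preliminary results

This section fixes the model and recalls the inequality on set families that is used throughout.

### 2.1. Main assumptions

Job $k$ has size $b_k>0$, and several jobs may arrive together. The system is observed at a time $T$, after any arrivals at that time. The total workload $U=U_1+U_2$ is the same for all work-conserving policies and does not depend on the labels. We assume the following.

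- **A.1** The input is deterministic or random. The busy period in progress at time $T$, if any, began at a finite time and has so far received finitely many jobs.
- **A.2** Given the input, the labels $\xi_k\in\{0,1\}$ are independent, with $\mathbb P(\xi_k=1)=p\in(0,1/2]$. Job $k$ joins queue ♯1 if $\xi_k=1$. We set $q=1-p$.
- **A.3** When $U_1=U_2>0$, an independent toss gives the server to queue ♯1 with probability $\theta\in[1/2,1]$, and to queue ♯2 otherwise.

The convention of [**Gui13b**] is $\theta=1$, while $\theta=1/2$ makes the policy symmetric.

Formally, a work-conserving policy is blind if, given the input, its schedule is independent of the labels. If it leaves job $k$ with residual work $r_k$ at time $T$, then
$$Z_1=\sum_k r_k\xi_k,\qquad Z_2=U-Z_1 .$$
In Sections 3 and 4 we condition on the input and on the blind schedule, and keep only the current busy period. All times, sizes and residuals are then deterministic.

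For nonnegative random variables, $X\le_{icv}Y$ means that $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all nondecreasing concave $\phi$ on $\mathbb R^+$. Equivalently, $\mathbb E\min(X,a)\le\mathbb E\min(Y,a)$ for all $a$.

### 2.2. Voting rules

We identify a labelling with the set $S=\{k:\xi_k=1\}$. A family $\mathcal F$ of subsets of a finite set of jobs will be called a **voting rule** if

- it is increasing: $S\in\mathcal F$ and $S\subset \tilde S$ imply $\tilde S\in\mathcal F$;
- it is intersecting: $S\cap \tilde S\ne\emptyset$ for all $S,\tilde S\in\mathcal F$, distinct or not.

The empty family is allowed. A voting rule remains one when a further job is added and ignored. We write $\mathcal K$ for the convex hull of the indicators of voting rules on the jobs under consideration.

**Lemma 2.1.** *If $\mathcal F$ is a voting rule, then $\mathbb P(\mathcal F)\le p$ for $p\le 1/2$, and $\mathbb P(\mathcal F)/p$ is a nondecreasing function of $p\in(0,1/2]$.*

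*Proof.* The first assertion is the biased Erdős–Ko–Rado theorem [**Ahl77**]. Both follow from the known fact that, for a nonempty increasing family, the exponent $\gamma(p)$ defined by $\mathbb P(\mathcal F)=p^{\gamma(p)}$ is nonincreasing in $p$ [**Ell19**, Lemma 2.6]. Indeed, $\mathcal F$ never contains both a set and its complement, so $\gamma(1/2)\ge1$. Hence $p^{\gamma(p)-1}$ is at most 1 and is nondecreasing on $(0,1/2]$. ∎

## 3. Representation of the workload

We now follow the workload of queue ♯1 for all labellings simultaneously.

### 3.1. Schemes

A *state* is a pair $(U,X)$, where $U\ge0$ is a number and $X$ is a function of the labelling $S$ of the jobs that have arrived. We always write $h=U/2$. Primes denote values after a step, never derivatives.

A **scheme** is a finite sequence of states, starting from $(0,0)$ and built from steps of two kinds.

- *Arrival* of a job with size $b$ and label $\xi$: here $U'=U+b$ and $X'=X+b\xi$.
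- *Service* of duration $t\in(0,U]$: a voting rule $\mathcal H$ is chosen such that
$$\{X>h\}\subset\mathcal H\subset\{X\ge h\}.\tag{3.1}$$
Then $U'=U-t$, with $X'=\min(X,U-t)$ on $\mathcal H$ and $X'=(X-t)^+$ outside $\mathcal H$.

Thus $\mathcal H$ is the set of labellings for which queue ♯2 is served first. Considering $S\in\mathcal H$ and $S\notin\mathcal H$ separately, we see that a service step gives, for $0\le z<U'$,
$$\{X'>z\}=\begin{cases}\{X>z+t\}&\text{if } z<h-t,\\ \mathcal H&\text{if } h-t\le z<h,\\ \{X>z\}&\text{if } z\ge h.\end{cases}\tag{3.2}$$

**Proposition 3.1.** *Every state of every scheme has the following properties.*

**a)** *$X$ is a nondecreasing function of $S$ with values in $[0,U]$, and $X(S)+X(\tilde S)\le U$ whenever $S\cap\tilde S=\emptyset$. In particular, $\{X>h\}$ is a voting rule.*

**b)** *If $\xi$ is the label of an additional job and $z\le h$ is any real number, then*
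$$\mathcal E_z=\{\xi=1,\ X>z\}\cup\{\xi=0,\ X>U-z\}$$
*is a voting rule.*

**c)** *For $0\le x\le h$, the function*
$$C_x=\int_x^{U-x}\mathbf 1_{\{X>z\}}\,\mathrm dz$$
*belongs to $(U-2x)\mathcal K$.*

*Proof.* **a)** These properties hold initially and are preserved by an arrival. After a service step, $0\le X'\le U'$, and $X'$ is nondecreasing because the families in (3.2) are increasing. Of two disjoint sets at least one, say $S$, lies outside $\mathcal H$. Therefore
$$X'(S)+X'(\tilde S)\le (X(S)-t)^++\min(X(\tilde S),U-t)\le U-t .$$

**b)** The family is increasing because $z\le U-z$. Each member has $X>z$. If two members were disjoint, one would omit the additional job and so have $X>U-z$. This contradicts a).

**c)** We argue by induction, the initial state being trivial. Let $0\le x\le U'/2$. For a service step, (3.2) gives
$$C'_x=\begin{cases}C_{x+t}+t\,\mathbf 1_{\mathcal H}&\text{if }x\le h-t,\\ (U'-2x)\,\mathbf 1_{\mathcal H}&\text{if }x>h-t.\end{cases}\tag{3.3}$$
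For an arrival, a change of variable shows that $C'_x$ is the integral over $z\in[x-b,U-x]$ of $\mathbf 1_{\{X>z\}}$ when $\xi=1$, and of $\mathbf 1_{\{X>U-z\}}$ when $\xi=0$. Hence
$$C'_x=\begin{cases}C_x+\displaystyle\int_{x-b}^{x}\mathbf 1_{\mathcal E_z}\,\mathrm dz&\text{if }x\le h,\\[3mm] \displaystyle\int_{x-b}^{U-x}\mathbf 1_{\mathcal E_z}\,\mathrm dz&\text{if }x>h.\end{cases}$$
In all four cases, $C'_x$ is a positive combination of indicators of voting rules with total weight $U'-2x$. ∎

**Corollary 3.1.** *For a state of a scheme, let $g(z)=\mathbb P(X>z)-p$ for $z\in\mathbb R$. Then $g$ is nonincreasing, takes its values in $[-p,q]$, and satisfies*
$$g(z)\le0\qquad\text{for } z\ge h,\tag{3.4}$$
$$p\,g(z)+q\,g(U-z)\le0\qquad\text{for } z\le h,\tag{3.5}$$
$$\int_x^{U-x}g\le0\qquad\text{for } 0\le x\le h.\tag{3.6}$$

*Proof.* Apply Lemma 2.1 to items a), b) and c) of Proposition 3.1, respectively. ∎

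### 3.2. Ties and the mean workload

For $\theta=1$, SQF is the scheme in which $\mathcal H=\{X>h\}$ at each service step. For other values of $\theta$, the tie-breaking toss can be replaced by a random voting rule.

**Lemma 3.1.** *For any sequence of arrival sizes and service durations and any $\theta\in[1/2,1]$, there is a random scheme, independent of the labels and with a law not depending on $p$, such that the final pair $(S,X(S))$ has the law of $(S,U_1)$ under SQF.*

*Proof.* Consider a state preceding a service step. Since $X$ takes finitely many values, for small $\delta>0$ we have
$$\frac{C_{h-\delta}}{2\delta}=\mathbf 1_{\{X>h\}}+\tfrac12\mathbf 1_{\{X=h\}}.$$
This function and $\mathbf 1_{\{X>h\}}$ both lie in $\mathcal K$. By convexity,
$$\mathbf 1_{\{X>h\}}+(1-\theta)\mathbf 1_{\{X=h\}}=\sum_i w_i\mathbf 1_{\mathcal H_i}$$
for some voting rules $\mathcal H_i$ and positive weights $w_i$ with sum 1. Each $\mathcal H_i$ necessarily satisfies (3.1).

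Choose $\mathcal H=\mathcal H_i$ with probability $w_i$. For each fixed $S$, given the earlier choices, the shorter queue is served first and a tie goes to queue ♯1 with probability $\theta$. This is the SQF transition. ∎

**Theorem 3.1.** *Assume A.1–A.3 and condition on the input. There is $f\in\mathcal K$, not depending on $p$, such that $\mathbb E(U_1\mid S)=Uf(S)$. Moreover,*
$$\mathbb E\,U_1\le pU,\qquad \mathbb P(U_1>U_2)\le p,$$
*and $\mathbb E\,U_1/p$ is a nondecreasing function of $p\in(0,1/2]$.*

*Proof.* In each scheme, $X=C_0\in U\mathcal K$ and $\{X>h\}$ is a voting rule. Average over the random scheme of Lemma 3.1 and apply Lemma 2.1. ∎

Every blind policy has $\mathbb EZ_1=pU$, so this settles Problem 1 for $\phi(x)=x$.

## 4. Comparison with blind policies

We next pass from means to distributions, by an induction along the steps of a scheme.

### 4.1. Auxiliary functions

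Fix a scheme for the given input, ending at time $T$, and the residuals $r_k\in[0,b_k]$ left by a blind policy at time $T$. At any stage of the scheme, set
$$R=\sum r_k,\qquad Z=\sum r_k\xi_k,\qquad u=U-R,$$
where the sums run over the jobs that have arrived by that stage. The work counted in $R$ is still present under the blind policy, so $u\ge0$ throughout. At the last stage, $u=0$ and $Z=Z_1$.

With $g$ as in Corollary 3.1, define
$$\Gamma(x)=\int_u^x g,\qquad \ell(x)=\mathbb E\min(Z,x)-px .$$

**Lemma 4.1.** **a)** *The function $\ell$ is concave on $\mathbb R$, vanishes at $0$ and $R$, and is nonnegative on $[0,R]$. It equals $qx$ for $x\le0$ and $-p(x-R)$ for $x\ge R$.*

**b)** *If $0\le a\le x\le R-a$, then $p\,\ell(a)\le q\,\ell(x)$.*

*Proof.* Item a) follows from $0\le Z\le R$ and $\mathbb EZ=pR$.

For b), note that $(R,Z)$ is a state of the scheme which consists only of arrivals, with sizes the nonzero $r_k$. Thus $g_Z(z)=\mathbb P(Z>z)-p$ satisfies (3.5) with $R$ in place of $U$. Since
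$$\ell(a)=\int_0^a g_Z(z)\,\mathrm dz,\qquad \ell(R-a)=-\int_0^a g_Z(R-z)\,\mathrm dz,$$
we get $p\ell(a)\le q\ell(R-a)$. Also $p\ell(a)\le q\ell(a)$, and concavity gives the claim on all of $[a,R-a]$. ∎

**Lemma 4.2** (proved in Appendix 8.1). *Suppose that $u<h$ and that $\Gamma\le\ell$ on $[u,R]$. Then there is a nonincreasing function $\tilde g\ge g$ on $[u,R]$ whose primitive $H(x)=\int_u^x\tilde g$ satisfies $H(R)=0$, $\ 0\le H\le \ell$, and*
$$H(R-s)\le H(u+s)\qquad\text{for }0\le s\le h-u .$$

### 4.2. Two invariant inequalities

Only the first inequality below is needed at time $T$. The second allows the first to pass through a service step.

**Proposition 4.1.** *At every stage,*
$$\Gamma(x)\le \ell(x-u)\qquad\text{for }u\le x\le U,\tag{4.1}$$
$$\Gamma(x)\le \ell(x)\qquad\text{for }u\le x\le R.\tag{4.2}$$

*Proof.* Both inequalities are trivial initially, and (4.2) is void when $u>R$. Since $(X-u)^+$ and $Z$ take values in $[0,R]$, inequality (4.1) is equivalent to
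$$\mathbb E\min\big((X-u)^+,a\big)\le\mathbb E\min(Z,a)\qquad\text{for all real }a.\tag{4.3}$$
Assume that (4.1) and (4.2) hold before a step.

**I. Service step.** Here $R$, $Z$ and $\ell$ are unchanged and $u'=u-t\ge0$. By (3.2), (3.4) and Lemma 2.1, $g'(z)\le0$ for $z\in[0,U')$ with $z\ge h-t$. If $u\ge h$, then $\Gamma'\le0$ on $[u',U']$, and both inequalities follow from Lemma 4.1.a.

Suppose that $u<h$, so that $h<R=U-u$. For $x\in[u',U']$, let $x^*$ be the median of $x$, $h$ and $x+t$. Using (3.2) and discarding the nonpositive contribution of the interval $[h-t,h)$, we obtain
$$\Gamma'(x)\le\Gamma(x^*).$$

If $x>R$, then $x^*=x$, and $\Gamma(x)\le\Gamma(R)\le0$ by (3.4) and (3.6). This gives (4.1) at $x$.

If $x\le R$, then $x^*\in[u,R]$, so $\Gamma(x^*)$ is bounded by both $\ell(x^*-u)$ and $\ell(x^*)$. By concavity it is bounded by $\ell(y)$ for every $y\in[x^*-u,x^*]$. As $x\le x^*\le x+t$, this interval contains $x-u'$ and $x$. Both inequalities follow.

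**II. Arrival step.** Let the new job have size $b$, label $\xi$ and final residual $r$. Put $s=b-r$. Then
$$u'=u+s,\qquad R'=R+r,\qquad Z'=Z+r\xi .$$
We have $(X'-u')^+\le(X-u)^++r\xi$, and $\xi$ is independent of $(X,Z)$. Conditioning on $\xi$ shows that (4.3), hence (4.1), is preserved.

It remains to show that $\Gamma'(x)\le\ell'(x)$ for $u+s\le x\le R+r$. Conditioning on $\xi$ gives
$$\Gamma'(x)=q\int_{u+s}^{x}g+p\int_{u-r}^{x-b}g,\qquad \ell'(x)=q\,\ell(x)+p\,\ell(x-r)+pqr.\tag{4.4}$$

First let $x\le r$. Then $\ell'(x)=q\,\mathbb E\min(Z,x)$. Since $g'(z)\le q\,\mathbb P(X>z)$, inequality (4.3) yields
$$\Gamma'(x)\le q\int_u^{u+x}\mathbb P(X>z)\,\mathrm dz\le \ell'(x).$$

From now on let $x>r$. Put $e=(x-R)^+\in[0,r]$ and $\bar x=\min(x,R)$. By Lemma 4.1.a,
$$\ell'(x)=q\,\ell(\bar x)+p\,\ell(x-r)+pq(r-e),\tag{4.5}$$
and all three terms are nonnegative. We shall use the following consequence of (3.4) and (3.5): if $h\le w\le x$ and $A$ is a subinterval of $[U-x,U-w]$, possibly empty, then
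$$q\int_w^x g+p\int_A g=\int_{U-x}^{U-w}\big[q\,g(U-z)+p\,\mathbf 1_A(z)g(z)\big]\,\mathrm dz\le0.\tag{4.6}$$

***Case $u+s\ge h$.*** Take $w=u+s$, and note that $x-b\le R-s=U-w$. By (4.6), we may discard from (4.4) the first integral together with the part of the second lying to the right of $U-x$. This leaves
$$\Gamma'(x)\le p\int_{u-r}^{u+a}g,\qquad a=\min(x-b-u,\ R-x)\ge-r .$$
If $a\le0$, then $a\le-e$, and $g\le q$ gives $\Gamma'(x)\le pq(r-e)$. If $a>0$, then $e=0$ and $a\le x\le R-a$. By (4.1) and Lemma 4.1.b,
$$\Gamma'(x)\le pqr+p\,\ell(a)\le pqr+q\,\ell(x).$$
In both situations, (4.5) gives $\Gamma'(x)\le\ell'(x)$.

***Case $u+s<h$.*** Now $u<h<R$. The part of the second term of $\Gamma'(x)$ in (4.4) which comes from $[u-r,u-e]$ is at most $pq(r-e)$. When $e>0$, the part coming from $[u-e,u]$ can be discarded together with $q\int_R^xg$, by (4.6) with $w=R$. With $H$ given by Lemma 4.2, it follows that
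$$\begin{aligned}\Gamma'(x)&\le pq(r-e)+q\int_{u+s}^{\bar x}g+p\int_u^{\max(u,\,x-b)}g\\ &\le pq(r-e)+q\big[H(\bar x)-H(u+s)\big]+p\,H\big(\max(u,x-b)\big).\end{aligned}\tag{4.7}$$
If $x-b\le u$, the last term vanishes, and $0\le H\le\ell$ gives the result.

Otherwise $u<x-b\le x-r\le R$. The intervals $[x-b,x-r]$ and $[R-s,R]$ have the same length and $\tilde g$ is nonincreasing, so
$$H(x-r)-H(x-b)\ge H(R)-H(R-s)\ge-H(u+s).$$
Thus $H(x-b)\le\ell(x-r)+H(u+s)$. Substituting in (4.7) and comparing with (4.5), we obtain
$$\Gamma'(x)\le\ell'(x)-(q-p)H(u+s)\le\ell'(x).\qquad∎$$

The main result now follows.

**Theorem 4.1.** *Assume A.1–A.3. For every blind policy, the workloads at time $T$ satisfy*
$$U_1\le_{icv}Z_1,$$
*and $\mathbb E\psi(U_2)\ge\mathbb E\psi(Z_2)$ for every nondecreasing convex $\psi$. Both statements also hold conditionally on the input.*

*Proof.* At the last stage $u=0$ and $Z=Z_1$, so (4.3) says that $X\le_{icv}Z_1$ for every scheme. Averaging over the random scheme of Lemma 3.1 gives the first statement, conditionally on the input and the blind schedule. The second follows because $x\mapsto-\psi(U-x)$ is nondecreasing and concave on $[0,U]$. Finally, integrate over the conditioning. ∎

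For instance, take $\phi=\mathbf 1_{(0,\infty)}$. Given the input, queue ♯1 is then empty with probability at least $q^n$, where $n$ is the number of jobs that SRPT would leave unfinished at time $T$.

## 5. Stationary bounds

We apply these results to general stationary inputs, to Poisson flows, and to the policy based on job counts.

### 5.1. General input

Let the input be a stationary ergodic marked point process with load $\varrho\in(0,1)$. Its busy periods are finite, so A.1 holds. The two flows have loads $\varrho_1=p\varrho$ and $\varrho_2=q\varrho$.

By Little's formula, $d_j=\mathbb EU_j/\varrho_j$ is the mean time spent in the system by a unit of work of flow $j$. We call it the **mean delay** of that flow. Under any stationary blind policy, both flows have mean delay $\mathbb EU/\varrho$.

**Corollary 5.1.** *Under A.2 and A.3, the stationary SQF workloads have the following properties.*

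**a)** *If $\mathbb EU<\infty$, then $d_1\le\mathbb EU/\varrho\le d_2$. For a fixed input law, $d_1$ is nondecreasing in $p\in(0,1/2]$.*

**b)** *Queue ♯1 is served during at least half of the time when both queues hold work, and*
$$1-2\varrho_1\le\mathbb P(U_1=0)\le1-\varrho_1 .$$

**c)** *For all $x\ge0$, $\ \mathbb P(U_1>x)\le p\,\mathbb P(U>x)+q\,\mathbb P(U>2x)$.*

*Proof.* **a)** Integrate Theorem 3.1 over the input.

**b)** Ties last no time, and queue ♯1 is served a fraction $\varrho_1$ of the time. Hence
$$\mathbb P(0<U_1<U_2)+\mathbb P(U_2=0<U_1)=\varrho_1 .$$
On the other hand, Theorem 3.1 and $\mathbb P(U>0)=\varrho$ give
$$\mathbb P(0<U_2<U_1)+\mathbb P(U_2=0<U_1)\le\varrho_1 .$$
Therefore $\mathbb P(0<U_2<U_1)\le\mathbb P(0<U_1<U_2)\le\varrho_1$. It remains to note that $\mathbb P(U_1>0)=\varrho_1+\mathbb P(0<U_2<U_1)$.

**c)** Given the input, $\{U_1>x\}$ is impossible if $U\le x$. If $x<U\le2x$, it implies $U_1>U_2$ and so has probability at most $p$. ∎

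Item b) bounds the gap to strict priority seen in Figure 4 of [**Gui13b**] by $\varrho_1$, uniformly in the total load. For Poisson flows with exponential service times of common rate $\mu$, we have $\mathbb P(U>x)=\varrho e^{-\mu(1-\varrho)x}$. Item c) then shows that the constant in the purely exponential case of [**Gui13b**, Theorem 6.2] is at most $\varrho_1$ for the lighter queue.

### 5.2. Poisson flows

**Theorem 5.1.** *Consider independent Poisson flows with rates $0<\lambda_1\le\lambda_2$, i.i.d. service times distributed as $\mathcal T$ in both flows, and total load $\varrho<1$. Assume A.3. Let $W$ be the stationary workload of flow 1 when it is alone on a server of speed $1-\varrho_2$. Then*
$$U_1\le_{icv}W .$$
*In particular, for $s>0$,*
$$\mathbb E\,e^{-sU_1}\ge\frac{(1-\varrho)s}{(1-\varrho_2)s-\lambda_1(1-\mathbb Ee^{-s\mathcal T})},\qquad \mathbb E\,U_1\le\frac{\lambda_1\mathbb E\mathcal T^2}{2(1-\varrho)} .$$
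*The last inequality is strict if $\lambda_1<\lambda_2$ and $\mathbb E\mathcal T^2<\infty$.*

*Proof.* Apply Theorem 4.1 with $p=\lambda_1/(\lambda_1+\lambda_2)$ and with Processor Sharing as the blind policy. Under that policy there are $n$ jobs with probability $(1-\varrho)\varrho^n$, and their residuals are independent with density $\mathbb P(\mathcal T>x)/\mathbb E\mathcal T$ [**Kel79**, §3.3].

After thinning, the number of jobs of flow 1 is geometric with ratio $p\varrho/(1-q\varrho)=\varrho_1/(1-\varrho_2)$. By the Pollaczek–Khinchine formula, $Z_1$ has the law of $W$. The right-hand sides above are the transform and the mean of $W$.

For strictness, choose $\beta>0$ with $\mathbb P(\beta\le\mathcal T\le1.1\beta)>0$. With positive probability, the system is empty at time $T-\beta/10$ and exactly three jobs arrive in $(T-\beta/10,T)$, all with sizes in $[\beta,1.1\beta]$. Let $t>0$ be the duration of the last service step. Its rule $\mathcal H$ is the majority of three labels, which has probability $p-pq(q-p)$. By (3.3) with $x=0$, the conditional mean of $U_1$ is at most $pU-tpq(q-p)<pU$. On all other inputs it is at most $pU$, so $\mathbb EU_1<p\,\mathbb EU=\mathbb EW$. ∎

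**Remark 1.** The function $f$ of Theorem 3.1 is nondecreasing. Hence $\mathbb EU_1\le pU$ remains true for independent labels with unequal probabilities $p_k\le p\le 1/2$. For Poisson flows with service time distributions $B_1$ and $B_2$ such that $\lambda_1\mathrm dB_1\le\kappa\lambda_2\mathrm dB_2$ with $\kappa\le1$, this gives $\mathbb EU_1\le\kappa\,\mathbb EU_2$. In the exponential model of [**Gui13b**], it applies when $\mu_1\ge\mu_2$ and $\kappa=\lambda_1\mu_1/(\lambda_2\mu_2)\le1$.

### 5.3. Job counts and heavy traffic

In the model of [**Ata19**], arrivals are Poisson and service times are exponential. With two queues and a common service rate $\mu$, the server works on the nonempty queue with fewer jobs. At a tie it gives a fraction $\theta$ of its effort to queue ♯1. Let $N_1$, $N_2$ be the numbers of jobs.

When $\lambda_1+\lambda_2=\mu$ and the system starts empty, the diffusively rescaled pair converges to a Walsh Brownian motion on the two half-axes [**Ata19**, Theorem 2.1]. Let $\pi_1$ be the probability that an excursion of this limit uses the first half-axis.

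**Corollary 5.2.** *Assume a common service rate $\mu$, $\ 0<\lambda_1\le\lambda_2$ and $\theta\ge1/2$.*

**a)** *If $\lambda_1+\lambda_2<\mu$, the stationary mean sojourn time of the jobs of flow 1 is at most $1/(\mu-\lambda_1-\lambda_2)$, its value under FIFO.*

**b)** *If $\lambda_1+\lambda_2=\mu$, then $\pi_1\le\lambda_1/\mu$.*

*Proof.* Condition on the path of the $M/M/1$ process $N=N_1+N_2$. The labels remain independent, with $p=\lambda_1/(\lambda_1+\lambda_2)$. Each arrival is an arrival step with $b=1$, and each departure is a service step with $t=1$ obeying A.3. Theorem 3.1 therefore gives $\mathbb EN_1\le p\,\mathbb EN$ and $\mathbb P(N_1>N_2)\le p$ at all times.

Item a) follows from Little's formula. At time 1 the limit process lies in the open set $\{x_1>x_2\}$ with probability $\pi_1$, so b) follows from the portmanteau theorem. ∎

## 6. Converse results

We finally examine how Theorem 4.1 depends on the cost function, the policy and the number of queues. A *cloud of mass $m$* will mean $n$ simultaneous jobs of size $m/n$, where $n\to\infty$. By the law of large numbers, a cloud is split between the queues in proportion to the label probabilities.

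### 6.1. Cost functions

**Proposition 6.1.** *Fix $p\in(0,1/2)$ and assume A.3. A continuous function $\phi$ on $\mathbb R^+$ solves Problem 1 if and only if it is nondecreasing and concave.*

*Proof.* Sufficiency is Theorem 4.1. Conversely, let $\phi$ be a continuous solution.

Given $0\le a_1<a_2$, put $T=(a_2-a_1)/q$ and $y=a_1+T$. Let a cloud of mass $y/p$ arrive at time 0. Under SQF, $U_1\to y-T=a_1$ in probability. Under Processor Sharing, $Z_1\to y-pT=a_2$. Hence $\phi(a_1)\le\phi(a_2)$.

Next, let jobs of sizes $2\delta$ and $\delta$ arrive at time 0, and a cloud of mass $y/p$ at time $T=\delta$, for arbitrary $y,\delta>0$. Then $U_1\to y+2\delta\xi_1$. The blind policy which serves the first job gives $Z_1\to y+\delta(\xi_1+\xi_2)$. The limiting inequality reduces to
$$\phi(y)+\phi(y+2\delta)\le2\phi(y+\delta),$$
so $\phi$ is concave. ∎

### 6.2. A characterisation of SQF

Call a work-conserving policy **memoryless** if, after each arrival epoch and until the next, $(U_1,U_2)$ follows a possibly random trajectory whose law, given the past, depends only on the workloads at that epoch. In particular, such a policy does not know which flow is the lighter.

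**Theorem 6.1.** *SQF with $\theta=1/2$ is the only memoryless policy for two queues with the following property: for $j=1,2$, whenever the labels are i.i.d. and flow $j$ has probability at most $1/2$, we have $U_j\le_{icv}Z_j$ for every finite input, every time and every blind policy.*

*Proof.* SQF with $\theta=1/2$ has the property by Theorem 4.1 and symmetry.

Conversely, consider a memoryless policy with the property. Take $p=1/2$, two jobs of sizes $b_1\ge b_2$ at time 0, and $T=b_2$. The blind policy which serves the second job has $\min(Z_1,Z_2)=0$ at time $T$. With $\phi(x)=\min(x,b_1/2)$, we have
$$\phi(x_1)+\phi(x_2)=b_1/2+\min(x_1,x_2)\qquad\text{whenever } x_1+x_2=b_1 .$$
Adding the inequalities for $j=1,2$ therefore shows that $\min(U_1,U_2)=0$ almost surely at time $T$.

Thus, from either state $(b_1,b_2)$ or $(b_2,b_1)$, the policy empties a queue within time $b_2$. It must serve a shortest queue at full speed until that queue is empty, and work conservation determines the rest of the trajectory.

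If $b_1=b_2=b$, let $\theta$ be the probability that queue ♯1 is chosen. Then $\mathbb EU_1=b/4+(1-\theta)b/2$ and $\mathbb EU_2=b-\mathbb EU_1$. Both are at most $b/2$, so $\theta=1/2$. ∎

### 6.3. More than two queues

Let the jobs now be split independently among $K$ queues with positive probabilities $p_1,\dots,p_K$, and let the server work on a nonempty queue of least workload. Theorem 4.1 extends to any number of light flows facing one dominant flow.

**Proposition 6.2.** *Assume A.1, $\ p_K\ge1/2$, and that ties go to the smallest index. Then, for every blind policy,*
$$U_1+\dots+U_{K-1}\le_{icv}Z_1+\dots+Z_{K-1}.$$

*Proof.* Let $x=U_1+\dots+U_{K-1}$ before a service step of duration $t$. If $x\le U/2$, the first $K-1$ queues are all served before the last, and their total becomes $(x-t)^+$. If $x>U/2$, their total becomes at most $\min(x,U-t)$.

These two expressions define the service map of the two-queue system with $\theta=1$, and this map is nondecreasing in $x$. By induction, $U_1+\dots+U_{K-1}$ is pathwise at most the workload obtained by merging the first $K-1$ flows into one queue. Theorem 4.1 applies to the merged system. ∎

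Without a dominant flow, even the comparison of means can be reversed.

**Theorem 6.2** (proved in Appendix 8.2). *For $K=3$, there exist probabilities $p_1<p_2<p_3$ and a periodic input with uniform random phase and load $\varrho<1$ such that, under SQF with any tie-breaking rule, the mean delays $d_j=\mathbb EU_j/(p_j\varrho)$ satisfy*
$$d_3<\frac{\mathbb EU}{\varrho}<\min(d_1,d_2).$$

## 7. Conclusion

For two flows obtained by Bernoulli splitting, SQF does what it was designed to do. Under A.3, and for any input, the lighter flow does at least as well as under every blind policy for every nondecreasing concave cost. This guarantee determines both the class of costs and, among memoryless policies, SQF with fair ties. It can coexist with the unfavourable decay rates of [**Gui13b**] because concave costs give little weight to rare large backlogs.

Some questions remain open. For different service time distributions we have only the bound of Remark 1; in particular, we do not know whether $\varrho_1\le\varrho_2$ and $\mu_1\ge\mu_2$ imply $d_1\le d_2$ in the exponential model. The input of Theorem 6.2 is finely tuned, and we do not know whether such a reversal can occur with Poisson arrivals.

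## 8. Appendix

### 8.1. Proof of Lemma 4.2

The integral $\int_u^R\max(g,-\varepsilon)$ is continuous in $\varepsilon\in[0,p]$ and nonnegative at $\varepsilon=0$. At $\varepsilon=p$ it equals $\int_u^{U-u}g$, which is nonpositive by (3.6). Choose $\varepsilon$ for which it vanishes, and set $\tilde g=\max(g,-\varepsilon)$.

The function $H$ is then concave and vanishes at $u$ and $R$, so $H\ge0$. Since $g$ is nonincreasing, there is $z_0\in[u,R]$ such that $H=\Gamma$ on $[u,z_0]$ and $H$ is affine on $[z_0,R]$. On the first interval, $H\le\ell$ by assumption. On the second, $H\le\ell$ holds at both endpoints, hence throughout by the concavity of $\ell$.

Finally, put
$$\Delta(s)=H(u+s)-H(R-s),\qquad s_0=\min(R-z_0,\ h-u).$$
We have $\Delta(0)=\Delta(h-u)=0$. If $R-z_0\le s\le h-u$, then $u+s\le R-s\le z_0$, and (3.6) gives
$$\Delta(s)=-\int_{u+s}^{U-u-s}g\ge0 .$$
Thus $\Delta\ge0$ on $[s_0,h-u]$. On $[0,s_0]$ the function $s\mapsto H(R-s)$ is affine, so $\Delta$ is concave there. It is nonnegative at both endpoints, hence on the whole interval. ∎

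### 8.2. Proof of Theorem 6.2

The construction uses a small initial backlog in queue ♯3. That backlog is passed on to another queue, which then loses a near tie against queue ♯3.

**I. An input with one kind of tie.** Choose numbers $b_1,b_2,b_3,b_4,\tau_1,\tau_2$ which are linearly independent over $\mathbb Q$ and close enough to $2,3,4,5,1,5$ that
$$\tau_1<b_1<b_2<b_3<b_1-\tau_1+b_4<b_2+b_3,\qquad b_2<\tau_2<b_2+b_3.\tag{8.1}$$
Put $b_5=b_2+b_3-\tau_2$. Jobs 1 and 2 arrive at time 0 in an empty system, jobs 3 and 4 at time $\tau_1$, and job 5 at time $\tau_1+\tau_2$. They form one busy period.

At each arrival epoch, before job 5 is added, the nonzero workloads are the sums over the blocks of a partition of those terms among
$$b_1,\ b_2,\ -\tau_1,\ b_3,\ b_4,\ -\tau_2$$
which have appeared so far. Indeed, a service period of length $\tau_i$ merges the blocks of the queues it empties with the block of the queue in service at its end, and adds the term $-\tau_i$. By linear independence, no queue empties exactly at an arrival epoch, and no tie occurs before job 5 arrives.

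Suppose that job 5 creates a tie. It joins a queue with block $P$, possibly empty, and another queue has a block $Q$, disjoint from $P$, such that
$$\textstyle\sum P+b_2+b_3-\tau_2=\sum Q .$$
Linear independence forces $P=\emptyset$ and $Q=\{b_2,b_3,-\tau_2\}$. The third queue then has block $\{b_1,-\tau_1,b_4\}$ and was not served during the second period. By (8.1), jobs 2 and 3 must have been in different queues, and the queue of job 2 was the one emptied. The five labels are therefore
$$(\beta,\alpha,\gamma,\beta,\alpha),\qquad\{\alpha,\beta,\gamma\}=\{1,2,3\}.\tag{8.2}$$
Conversely, each of these six labellings gives a tie between queues $\alpha$ and $\gamma$ at level $b_5$, with queue $\beta$ longer than both.

Resolve this tie by serving queue $\gamma$ first. Let $I_j$ and $I$ be the integrals of $U_j$ and $U$ over the busy period. The dynamics commute with permutations of the queues, so for uniform labels $\mathbb EI_j=I/3$.

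**II. Perturbation.** Now place an amount $\varepsilon>0$ of work in queue ♯3 at time 0, and give job 5 the size $b_5+\varepsilon/2$.

For a labelling not of the form (8.2), all comparisons in part I were strict. For small $\varepsilon$ the order of service is therefore unchanged, apart from a possible initial service of length $\varepsilon$ at queue ♯3. Each $I_j$ tends to its previous value as $\varepsilon\downarrow0$.

For the labellings (8.2) there are two cases.

- If $\alpha\ne3$, the extra work is in queue $\beta$ at time $\tau_1$. When job 5 arrives, queue $\gamma$ holds $b_5<b_5+\varepsilon/2$ and is served first, as before.
- If $\alpha=3$, the extra work is still in queue $\alpha$ at time $\tau_1$, and delays the service of queue $\gamma$ by $\varepsilon$. When job 5 arrives, queue $\gamma$ holds $b_5+\varepsilon$, so queue ♯3 is served first.

In the second case, reversing the order of two queues of size $b_5$ moves an area $b_5^2$ from $I_3$ to $I_\gamma$ in the limit. This happens for two labellings out of $3^5=243$, one with $\gamma=1$ and one with $\gamma=2$. For uniform labels, as $\varepsilon\downarrow0$,
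$$\mathbb EI_3-\frac I3\to-\frac{2b_5^2}{243},\qquad \mathbb EI_j-\frac I3\to\frac{b_5^2}{243}\quad(j=1,2).\tag{8.3}$$

**III. Creating the backlog.** Let $p_1<p_2<p_3$. Start from an empty system, and let $n$ jobs of size $3\varepsilon/n$ arrive at time $-2\varepsilon$. The queue served last holds at least $\varepsilon$ of this work, so it holds all of the amount $\varepsilon$ remaining at time 0. As $n\to\infty$, this queue is ♯3 with probability tending to 1, whatever the tie-breaking rule. The interval $[-2\varepsilon,0]$ adds only $4\varepsilon^2$ to $I$.

Choose first $\varepsilon$ small, then $(p_1,p_2,p_3)$ close to $(1/3,1/3,1/3)$, and then $n$ large. By (8.3), the resulting finite input satisfies
$$\mathbb EI_3<p_3I,\qquad \mathbb EI_j>p_jI\quad(j=1,2).$$
Repeat this input with a period $L$ longer than its busy period and with a uniform random phase. Then $\varrho<1$, $\ \mathbb EU_j=\mathbb EI_j/L$ and $\mathbb EU=I/L$, which proves the theorem. ∎
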